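# Learn the Highest Label and the Label Distribution at Once: The Exact Price of Objective Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

Label Distribution Learning (LDL) suffers from objective mismatch: the model that best fits the label distributions need not best predict the highest label. We ask whether any learner can return one function that is as good as both. Suppose that the function is within a factor $\alpha$ of the best fit and within a factor $\beta$ of the best 0/1 loss. For $m$ labels and every continuous divergence of asymmetry at most $\kappa\in[1,m-1]$, we prove that

$$\sqrt{\alpha-1}+\sqrt{\kappa(\beta-1)}\ \ge\ \sqrt{\alpha\Big(1-\frac{\kappa}{m-1}\Big)} .$$

For every $m$ and $\kappa$, we construct a divergence for which this condition is also sufficient. Hence, some divergence removes the mismatch exactly when asymmetry $m-1$ is allowed. For the $L_1$-norm loss, the guarantees attainable for all $m$ are exactly those with $(\alpha-1)(\beta-1)\ge 1/4$. We also find the exact trade-off for the rest label description degrees, and show that KL divergence is exponentially worse.

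## 1 Introduction

LDL [Geng, 2016] describes an instance by a distribution over labels. A learned LDL function is often used twice. Its output estimates the label distribution, and its largest coordinate serves as the predicted label. The two uses can conflict, which is known as **objective mismatch** [Gao *et al.*, 2018].

Several methods address the conflict by changing the training objective. LDL4C [Wang and Geng, 2019] and LDLM [Wang and Geng, 2021b] use margins. LDL-HR [Wang and Geng, 2021a] splits a label distribution into the **highest label** and the **rest label description degrees**, and fits both with one maximum entropy model. The accompanying theory gives upper bounds on the classification error. It leaves a basic question open: *can a single function compete with the best model on both objectives, and if not, what must be given up?* To our knowledge, no lower bound on the mismatch has been given, nor any guarantee relative to both optima.

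An example shows the difficulty. Consider instances that the learner cannot tell apart. Of these, 40% have a label distribution very close to $(\frac13,\frac13,\frac13)$, with highest label 1. The others are very close to $(0,\frac12,\frac12)$, with highest label 2 or 3 equally often. Predicting $(0,\frac12,\frac12)$ gives an $L_1$-norm loss of about $4/15$ and a 0/1 loss of $0.7$. Ranking label 1 first lowers the 0/1 loss to $0.6$, but it raises the $L_1$-norm loss to at least about $6/15$.

We make three contributions. First, we prove a trade-off that binds every learner and every continuous divergence, and we construct divergences that attain all of it for every number of labels. Second, we give a learner that combines a fitted model with a classifier. Combining is necessary, because a learner that outputs a maximum entropy model, as LDL-HR does, has no finite guarantee. Third, we determine the exact trade-offs, uniformly in the number of labels, for the $L_1$-norm loss and for the rest degrees.

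The closest general theory is omniprediction [Gopalan *et al.*, 2022; Hu *et al.*, 2026], where one predictor competes with the best model for many losses. There, each loss may post-process the prediction in its own way. In LDL, both objectives are charged to the same output, and this creates the obstruction. Aggregation of distributions under the $L_1$-norm is studied by Freeman *et al.* [2019], with truthfulness as the competing requirement. Splicing two optimal solutions into one bicriteria solution is an idea from scheduling [Stein and Wein, 1997]. Other borrowed tools are credited where they appear.

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal X=\mathbb Q^q$; countability only avoids measurability issues. Let the labels be $[m]$ with $m\ge2$. Write $\Delta$ for the probability simplex, $\Delta^\circ$ for its relative interior, $u$ for the uniform distribution, and $e_j$ for the $j$th vertex. Let $t_+=\max\{t,0\}$. Define

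$$C_j=\{g\in\Delta: g_j=\max_i g_i\},\qquad y(g)=\min\{j:g\in C_j\}.$$

Let $\mathcal Z=\{(D,y):D\in C_y\}$, and let $\mathcal Z^\circ$ be its part with $D\in\Delta^\circ$. A **task** consists of a distribution $\mathcal D$ on $\mathcal X$ and a label distribution $d_x$ for each $x$. Put $y_x=y(d_x)$ and $z_x=(d_x,y_x)$. A learner receives $n$ independent examples $(x_i,d_{x_i})$.

A **loss** $\ell(g,z)\in[0,\infty]$ compares a prediction $g\in\Delta$ with $z=(D,y)\in\mathcal Z$, and vanishes when $g=D$. On $\Delta\times\mathcal Z^\circ$, we assume that it is continuous as a map into $[0,\infty]$ and vanishes only when $g=D$. Two examples are

$$\ell^{L_1}(g,z)=\|g-D\|_1,\qquad \ell^{\rm rest}(g,z)=\sum_{j\ne y}|g_j-D_j| .$$

The second is the term with which LDL-HR learns the rest degrees.

A loss that does not depend on $y$ is a **divergence**, written $\ell(g,D)$. Its **asymmetry** is

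$$\limsup_{g,D\to u,\ g\neq D}\ \frac{\ell(g,D)}{\ell(D,g)}\ \in[1,\infty].$$

The six standard LDL measures are Chebyshev, Clark, Canberra, KL, and one minus the cosine or intersection similarity [Geng, 2016]. All have asymmetry 1. Five are symmetric, and near $u$ both directions of KL equal $(1+o(1))\frac m2\|g-D\|_2^2$.

### 2.2 Attainable Guarantees

For $h:\mathcal X\to\Delta$, the two objectives are

$$F(h)=\mathbb E\,\ell(h(x),z_x),\qquad R(h)=\mathbb P\big(y(h(x))\ne y_x\big).$$

Let $F^*$ and $R^*$ be their infima over a model class $\mathcal H$. A pair $(\alpha,\beta)\in[1,\infty)^2$ is **attainable** if, for every $\epsilon>0$, some learner with some sample size returns $\hat h:\mathcal X\to\Delta$ such that

$$\mathbb E\max\{0,\ F(\hat h)-\alpha F^*,\ R(\hat h)-\beta R^*\}\le\epsilon \tag{1}$$

on every task with $F^*<\infty$. As usual in distribution-free learning, the sample size may not depend on the task. The learner may be randomized, and $\hat h$ may lie outside $\mathcal H$. Removing the objective mismatch means attaining $(1,1)$.

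Every lower bound below assumes only (H1), and every upper bound assumes only (H2).

- **(H1)** $\mathcal H$ contains all constant functions with values in $\Delta^\circ$.
- **(H2)** Each objective is learnable alone. That is, for every $\epsilon>0$, there are learners with $\mathbb E(F(h)-F^*)_+\le\epsilon$ and $\mathbb E(R(f)-R^*)_+\le\epsilon$ on all tasks.

The maximum entropy model with a bias term, $\mathcal H_{\rm ME}=\{x\mapsto\mathrm{softmax}(W^\top x+b)\}$, satisfies (H1). Its coordinates have finite pseudo-dimension [Karpinski and Macintyre, 1997], and its classifiers have finite Natarajan dimension [Shalev-Shwartz and Ben-David, 2014]. By uniform convergence, it satisfies (H2) for every loss that is finite and continuous on $\Delta\times\mathcal Z$.

## 3 The Price of Objective Mismatch

We first bound the price for all divergences, then attain the bound, and finally describe the learner. Proofs are in the **Supplementary Material** at the end.

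### 3.1 Bound the Price for Every Divergence

**Theorem 1.** *Let $1\le\kappa\le m-1$, and let $\ell$ be a divergence of asymmetry at most $\kappa$. Then every attainable pair satisfies*

$$\sqrt{\alpha-1}+\sqrt{\kappa(\beta-1)}\ \ge\ \sqrt{\alpha\Big(1-\frac{\kappa}{m-1}\Big)} . \tag{2}$$

In particular, $\beta=1$ forces $\alpha\ge(m-1)/\kappa$. Under each standard LDL measure, a learner that matches the best classifier must lose a factor of $m-1$ in fit on some tasks. This holds whatever its architecture or training objective.

### 3.2 Attain the Bound with Level Sets

For a nonempty proper subset $S\subset[m]$, define

$$w_S(g)=|S|\Big(\min_{j\in S}g_j-\max_{j\notin S}g_j\Big)_+ .$$

The sets of positive weight are the proper upper level sets of $g$. They form a chain, and

$$g=u+\sum_S w_S(g)(u_S-u),\qquad \sum_S w_S(g)\le1, \tag{3}$$

where $u_S$ is uniform on $S$. This is the chain decomposition behind the extension of Lovász [1983]. Define the **level-set divergence**

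$$\ell^{\rm lev}_\kappa(g,D)=\sum_S\Big[\kappa\big(w_S(g)-w_S(D)\big)_++\big(w_S(D)-w_S(g)\big)_+\Big].$$

It charges $\kappa$ for overstating a gap between labels and $1$ for understating it. It is continuous and at most $\kappa+1$, and two sorts suffice to evaluate it. By Eq. (3), $\|g-D\|_1\le2\ell^{\rm lev}_\kappa(g,D)$.

Its asymmetry is exactly $\kappa$, because $\ell^{\rm lev}_\kappa(g,D)\le\kappa\,\ell^{\rm lev}_\kappa(D,g)$ with equality at $D=u$. For $\kappa=1$, it is a metric, analogous to the weighted tree distance of Robinson and Foulds [1979], whose medians are tied to majority consensus [Margush and McMorris, 1981]. The unequal weights come from quantile regression [Koenker and Bassett, 1978].

**Theorem 2.** *Let $1\le\kappa\le m-1$. For $\ell^{\rm lev}_\kappa$, every pair satisfying Eq. (2) is attainable.*

Thus Eq. (2) is the exact trade-off of the best divergence, for every $m$ and $\kappa$. Taking $\alpha=\beta=1$ answers our question.

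**Corollary 1.** *Some divergence of asymmetry at most $\kappa$ removes the objective mismatch if and only if $\kappa\ge m-1$.*

The threshold has a simple source. The most frequent highest label may occur with probability barely above $1/m$. To keep that label on top, its vote against a gap must outweigh the other $m-1$ votes.

### 3.3 Combine Two Models

A **menu** assigns to each $h_0\in\Delta$ a finite set $M(h_0)\subset\mathcal Z$ of candidate outputs $(g,b)$. It **certifies** $(\alpha,\beta)$ if the following holds. For every $h_0$ and every finitely supported law of $z=(D,y)\in\mathcal Z$, there is a random $(g,b)\in M(h_0)$, independent of $z$, such that

$$\mathbb E\,\ell(g,z)\le\alpha\,\mathbb E\,\ell(h_0,z),\qquad \mathbb P(b\ne y)\le\beta\big(1-\max_j\mathbb P(y=j)\big). \tag{4}$$

The learner works in three steps. First, it learns a fitted model $h$ and a classifier $f$ separately. Second, it builds a one-parameter family of rules that pick from $M(h(x))$ after seeing $y(f(x))$. Third, it mixes these rules using fresh examples. The rules are obtained by scalarization and minimax, following the idea of Blackwell [1956].

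**Theorem 3.** *Let $\ell$ be finite and continuous on $\Delta\times\mathcal Z$, and suppose that a menu certifies $(\alpha,\beta)$. Put $K=\max\{\alpha\max\ell,\beta\}$. From any $h,f:\mathcal X\to\Delta$ and $n\ge2$ fresh examples, one can construct $\hat h:\mathcal X\to\Delta$ with*

$$\mathbb E\max\{0,\ F(\hat h)-\alpha F(h),\ R(\hat h)-\beta R(f)\}=O\Big(K\sqrt{\frac{\ln n}{n}}\Big),$$

*where the implied constant is absolute. Under (H2), the pair $(\alpha,\beta)$ is therefore attainable.*

The combined function generally lies outside $\mathcal H$. This cannot be avoided.

**Theorem 4.** *Let $\mathcal H=\mathcal H_{\rm ME}$, and let $\ell$ be $\ell^{L_1}$, $\ell^{\rm rest}$ or $\ell^{\rm lev}_\kappa$. For every $m\ge2$ and every $(\alpha,\beta)$, no learner with outputs in $\mathcal H_{\rm ME}$ satisfies Eq. (1) for all $\epsilon>0$.*

Theorem 4 applies to LDL-HR with any choice of its trade-off parameters and margin.

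## 4 The Losses Used in Practice

We now turn to the losses of existing methods. Here, a class is fixed for each $m$, and we first ask which guarantees hold for all $m$.

**Theorem 5.** *For $\ell^{L_1}$, a pair is attainable for every $m$ if and only if*

$$(\alpha-1)(\beta-1)\ge\tfrac14 . \tag{5}$$

*For $\ell^{\rm rest}$, a pair is attainable for every $m$ if and only if*

$$\beta>1\quad\text{and}\quad\alpha\ge2+\frac{(3-\beta)_+^2}{8(\beta-1)} . \tag{6}$$

*A pair that violates its condition is unattainable for all large $m$.*

For the $L_1$-norm loss, one function can be within $3/2$ of both optima. For the two targets of LDL-HR, $(2,3)$ is attainable, and no finite $\beta$ brings the factor on the rest degrees below 2 for all $m$.

The two ends of the $L_1$ trade-off can also be settled for each fixed $m$.

**Theorem 6.** *For $\ell^{L_1}$, the pair $(\alpha,1)$ is attainable if and only if $\alpha\ge m-1$. If $m\ge3$, no pair $(1,\beta)$ is attainable.*

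With two labels, the mismatch under the $L_1$-norm loss is therefore caused entirely by staying inside the model class. From three labels on, it is intrinsic.

**Theorem 7.** *Let $\ell(g,D)=\mathrm{KL}(D\|g)$ and $1<\alpha\le6/5$. If $(\alpha,\beta)$ is attainable for every $m$, then*

$$\beta\ge1+\tfrac1{11}(\alpha-1)\,2^{1/(\alpha-1)} .$$

For example, take $\alpha=1.05$. The $L_1$-norm loss permits $\beta=6$, whereas KL divergence requires $\beta>4700$. This supports the choice of the $L_1$-norm loss in LDL4C and LDL-HR.

## 5 Discussion

Table 1 collects some consequences of the theorems.

| Divergence | Least $\alpha$ at $\beta=1$ | Least $\beta$ at $\alpha=1$ | Least $\alpha=\beta$ valid for all $m$ |
|---|---|---|---|
| Any of asymmetry 1 | $\ge m-1$ | $\ge2-\frac1{m-1}$ | $\ge4/3$ |
| Level-set, $\kappa=1$ | $m-1$ | $2-\frac1{m-1}$ | $4/3$ |
| $L_1$-norm | $m-1$ | none for $m\ge3$ | $3/2$ |
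| Level-set, $\kappa=m-1$ | $1$ | $1$ | $1$ |

Table 1: The price of objective mismatch.

Wang and Geng [2021a] also report the **error probability**, which charges $1-D_b$ for predicting label $b$. If it replaces the 0/1 loss in $R$ and in (H2), then $(2,1)$ is attainable for $\ell^{L_1}$ and every $m$ (Section H). The factor $m-1$ thus comes from asking for the highest label itself.

## 6 Conclusion

We determined when the objective mismatch can be removed, and its exact price under the best divergence when it cannot. We also determined the trade-offs, uniformly in $m$, for the $L_1$-norm loss and the rest degrees.

Our results are statistical, and we make no claim about the running time of minimizing either objective. The full trade-offs of $\ell^{L_1}$ and $\ell^{\rm rest}$ at a fixed $m$ remain open, as does a matching upper bound for KL divergence.

## References

[Barlow *et al.*, 1972] R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.

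[Blackwell, 1956] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8, 1956.

[Devroye *et al.*, 1996] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[Freeman *et al.*, 2019] R. Freeman, D. M. Pennock, D. Peters, and J. Wortman Vaughan. Truthful aggregation of budget proposals. arXiv:1905.00457, 2019.

[Gao *et al.*, 2018] B. Gao, H. Zhou, J. Wu, and X. Geng. Age estimation using expectation of label distribution learning. In *IJCAI*, pages 712–718, 2018.

[Geng, 2016] X. Geng. Label distribution learning. *IEEE TKDE*, 28(7):1734–1748, 2016.

[Gopalan *et al.*, 2022] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. In *ITCS*, 2022.

[Hu *et al.*, 2026] L. Hu, K. Tian, and C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577, 2026.

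[Karpinski and Macintyre, 1997] M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS*, 54(1):169–176, 1997.

[Koenker and Bassett, 1978] R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46(1):33–50, 1978.

[Lovász, 1983] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

[Margush and McMorris, 1981] T. Margush and F. R. McMorris. Consensus $n$-trees. *Bulletin of Mathematical Biology*, 43(2):239–244, 1981.

[Robinson and Foulds, 1979] D. F. Robinson and L. R. Foulds. Comparison of weighted labelled trees. In *Combinatorial Mathematics VI*. Springer, 1979.

[Shalev-Shwartz and Ben-David, 2014] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[Stein and Wein, 1997] C. Stein and J. Wein. On the existence of schedules that are near-optimal for both makespan and total weighted completion time. *Operations Research Letters*, 21(3):115–122, 1997.

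[Wang and Geng, 2019] J. Wang and X. Geng. Classification with label distribution learning. In *IJCAI*, pages 3712–3718, 2019.

[Wang and Geng, 2021a] J. Wang and X. Geng. Learn the highest label and rest label description degrees. In *IJCAI*, 2021.

[Wang and Geng, 2021b] J. Wang and X. Geng. Label distribution learning machine. In *ICML*, pages 10749–10759, 2021.

## Supplementary Material

Throughout, $k=m-1$.

### A Proof of Theorem 1

The following lemma uses the standard random-labeling argument [Devroye *et al.*, 1996].

**Lemma 1.** *Assume (H1). Let $\mu$ be a finitely supported law on $\mathcal Z^\circ$. Suppose that label $a$ has probability $p<1$ and every other label has probability at most $p'<p$. Let $F_0$ and $F_1$ be the minima of $\mathbb E_\mu\ell(g,z)$ over $g\in\Delta$ and $g\in C_a$, respectively, and suppose that $0<F_0\le F_1<\infty$. If $(\alpha,\beta)$ is attainable, then some $s\in[0,1]$ satisfies*

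$$s\Big(\frac{F_1}{F_0}-1\Big)\le\alpha-1,\qquad(1-s)\frac{p-p'}{1-p}\le\beta-1 .$$

*Proof.* First suppose that each $D$ in the support has a unique highest label. Fix $\epsilon$ and a learner satisfying Eq. (1) with $n$ examples. Let $\mathcal D$ be uniform on $N>n$ points, and draw their values $z_x$ independently from $\mu$. Comparing with constant functions gives $\mathbb EF^*\le F_0$ and $\mathbb ER^*\le1-p$.

A test point $x$ is outside the sample with probability at least $1-n/N$. Conditional on this event, $z_x$ has law $\mu$ and is independent of $\hat h(x)$. Let $s$ be the conditional probability that $y(\hat h(x))=a$. Averaging Eq. (1) over the random task gives

$$(1-\tfrac nN)\big[F_0+s(F_1-F_0)\big]\le\alpha F_0+\epsilon,$$

$$(1-\tfrac nN)\big[1-p+(1-s)(p-p')\big]\le\beta(1-p)+\epsilon .$$

Let $N\to\infty$ and then $\epsilon\to0$, passing to subsequences on which $s$ converges.

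For general $\mu$, replace each $(D,y)$ by $((1-\eta)D+\eta e_y,y)$ and let $\eta\to0$. The two minima converge, because $\ell$ is continuous and $\Delta$ and $C_a$ are compact. ∎

Put $r=1-1/\alpha$ and $c=1-\kappa/k$. Eq. (2) is equivalent to

$$\beta-1\ge\frac\alpha\kappa\big(\sqrt c-\sqrt r\big)_+^2 . \tag{7}$$

We will use the identity

$$(\sqrt c-\sqrt r)^2=\frac{(\xi-r)(c-\xi)}{\xi}+\frac{(\xi-\sqrt{cr})^2}{\xi},\qquad \xi>0. \tag{8}$$

There is nothing to prove if $c\le r$. Otherwise, fix $\xi\in(r,c)$, and set $\theta=(1-\xi)/\kappa$ and $p=\theta/(1+\theta)$. Then $\theta>1/k$.

Fix a label $a$. Let $v$ be uniform on the other labels, and put $h_t=(1-t)u+tv$ for $0<t<1$. This point lies in $C_j$ for every $j\ne a$, but not in $C_a$. Let $g_t$ minimize $\ell(\cdot,h_t)$ over $C_a$, with value $\delta_t>0$.

As $t\to0$, we have $\delta_t\le\ell(u,h_t)\to0$. Every limit point $g$ of $g_t$ therefore satisfies $\ell(g,u)=0$, so $g_t\to u$. Hence $g_t\in\Delta^\circ$ for small $t$, and the asymmetry assumption gives $\ell(h_t,g_t)\le(\kappa+o(1))\delta_t$.

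Let $\mu$ give mass $p$ to $(g_t,a)$ and mass $p'=(1-p)/k$ to each $(h_t,j)$ with $j\ne a$. Then

$$F_1=(1-p)\delta_t,\qquad 0<F_0\le p\,\ell(h_t,g_t),\qquad \frac{p-p'}{1-p}=\theta-\frac1k=\frac{c-\xi}\kappa .$$

Thus $\liminf_{t\to0}F_1/F_0\ge1/(1-\xi)$. In the limit, Lemma 1 gives an $s$ with $s\xi/(1-\xi)\le\alpha-1$, which means $1-s\ge\alpha(\xi-r)/\xi$. Its second inequality then gives

$$\beta-1\ge\frac\alpha\kappa\cdot\frac{(\xi-r)(c-\xi)}\xi .$$

Let $\xi\to\sqrt{cr}$ within $(r,c)$. By Eq. (8), we obtain Eq. (7). ∎

### B Proof of Theorem 2

Write $\ell=\ell^{\rm lev}_\kappa$, and keep $r$ and $c$ as above. By Theorem 3, it suffices to find a certifying menu.

**The menu.** Any nonnegative weights on a chain, of total at most 1, define through Eq. (3) a point of $\Delta$ having exactly those weights. Moreover, $g\in C_j$ if and only if $w_S(g)=0$ for every $S\not\ni j$.

For $h\in\Delta$, define the **depth** of label $j$ by $\delta_j=\sum_{S\not\ni j}w_S(h)$. Let $h^j\in C_j$ be obtained from $h$ by setting these weights to zero. Define

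$$M(h)=\{(h^j,b): j\in[m],\ h^j\in C_b\}.$$

The sets that omit a given label form an initial segment of the chain of $h$. Consequently, $(h^j)^i\in\{h^i,h^j\}$, and so $M(h^j)\subseteq M(h)$. Also, $h^j=h$ whenever $\delta_j=0$.

Let $(D,y)\in\mathcal Z$. Then $w_S(D)=0$ for $S\not\ni y$. Removing weight from such a set lowers the loss at rate $\kappa$. Removing weight from any other set raises it at rate at most 1. Therefore,

$$\ell(h,D)\ge\kappa\delta_y,\qquad \ell(h^j,D)-\ell(h,D)\le(\delta_j-\delta_y)_+-\kappa\min\{\delta_j,\delta_y\}. \tag{9}$$

**Normalization.** Fix $h$ and a finitely supported law of $(D,y)$. Let $a$ be a most probable label, with probability $p\ge1/m$. Replace $h$ by the $h^j$ of least expected loss. This shrinks the menu and only makes Eq. (4) harder to satisfy.

Now no $h^j$ has smaller expected loss than $h$. Let $Q=\mathbb P(\delta_y>0)$. If $Q>0$, applying Eq. (9) to a label $j$ of least positive depth gives $0\le\delta_j(1-Q-\kappa Q)$. Thus $Q\le1/(1+\kappa)$.

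If $\delta_a=0$, output $(h,a)$, which satisfies Eq. (4). Otherwise $p\le Q$, and we put

$$\delta=\delta_a,\qquad\theta=\frac p{1-p}\in\Big[\frac1k,\frac1\kappa\Big],\qquad\xi=1-\kappa\theta\in[0,c],\qquad\sigma=\mathbb E\big[\min\{\delta_y,\delta\}\mid y\ne a\big].$$

For a random output $(g,b)$, define its normalized excess losses

$$I=\frac{\mathbb E\ell(g,D)-\mathbb E\ell(h,D)}{1-p},\qquad J=\frac{p-\mathbb P(b=y)}{1-p}.$$

By Eq. (9), $\mathbb E\ell(h,D)\ge(1-p)\kappa(\theta\delta+\sigma)\ge(1-p)\big((1-\xi)\delta+\sigma\big)$. Hence Eq. (4) follows if

$$I\le(\alpha-1)\big((1-\xi)\delta+\sigma\big),\qquad J\le\beta-1 . \tag{10}$$

**Three moves.**

*Move A.* Output $(h^a,a)$. By Eq. (9),

$$I\le\xi\delta-(1+\kappa)\sigma\le\xi\delta-2\sigma,\qquad J=0 .$$

*Move B.* Output $(h,b)$, where $b$ is the most probable label of depth zero. There are at most $k$ such labels, and their total probability is at least $\kappa/(1+\kappa)$. Thus $I=0$ and

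$$J\le\theta-\frac{\kappa(1+\theta)}{(1+\kappa)k}=\frac1\kappa\Big[c-\xi+\frac{\xi(1-c)}{1+\kappa}\Big]\le\frac1\kappa\Big[c-\xi+\frac{\xi(1-c)}2\Big].$$

*Move C.* Independently draw $j$ from the law of $y$ given $y\ne a$. Output $(h^j,j)$ if $\delta_j\le\delta$, and $(h^a,a)$ otherwise.

By Eq. (9), the loss changes by at most $-\kappa\min\{\delta_j,\delta\}$ when $y=a$, and by at most $\min\{\delta_j,\delta\}$ otherwise. The output label is at least as probable as $j$, so Cauchy–Schwarz gives

$$\mathbb P(b=y)\ge\frac1{1-p}\sum_{j\ne a}\mathbb P(y=j)^2\ge\frac{1-p}k .$$

Thus $I\le\xi\sigma$ and $J\le\theta-1/k=(c-\xi)/\kappa$.

**Mixing the moves.** If $\xi\le r$, then $\xi\le(\alpha-1)(1-\xi)$, and Move A satisfies Eq. (10).

Suppose that $r<\xi\le c$. Play Move A with probability

$$s=\frac{(\alpha-1)(1-\xi)}\xi,\qquad\text{so that}\qquad 1-s=\frac{\alpha(\xi-r)}\xi\in(0,1].$$

The coefficient of $\delta$ in the resulting bound on $I$ is $s\xi=(\alpha-1)(1-\xi)$, as Eq. (10) allows. The remaining probability is used in one of two ways.

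*Case $\xi^2\le2r$.* Play Move C. The coefficient of $\sigma$ is

$$(1-s)\xi-2s=\alpha-1+\frac{\alpha(\xi^2-2r)}\xi\le\alpha-1 .$$

Also, $J\le\frac\alpha\kappa(\xi-r)(c-\xi)/\xi\le\beta-1$ by Eqs. (8) and (7).

*Case $\xi^2>2r$.* Play Move B. The coefficient of $\sigma$ is $-2s\le0$, and

$$J\le\frac\alpha\kappa\Big[\frac{(\xi-r)(c-\xi)}\xi+\frac{\xi(1-c)}2\Big].$$

In this case, $\xi-\sqrt{cr}\ge\xi(1-\sqrt{c/2})>0$. Furthermore,

$$\big(1-\sqrt{c/2}\big)^2-\frac{1-c}2=\big(\sqrt c-\sqrt{1/2}\big)^2\ge0 .$$

Hence $\xi(1-c)/2\le(\xi-\sqrt{cr})^2/\xi$, and Eqs. (8) and (7) again give $J\le\beta-1$. ∎

### C Proof of Theorem 3

Fix $h_0\in\Delta$ and a label $a$. For $(g,b)\in M(h_0)$ and $z=(D,y)\in\mathcal Z$, put

$$U=\ell(g,z)-\alpha\ell(h_0,z),\qquad V=\mathbb I(b\ne y)-\beta\,\mathbb I(a\ne y).$$

Both lie in $[-K,K]$. Fix $\lambda\in[0,1]$. By Eq. (4), against every finitely supported law of $z$, some menu item has $\mathbb E[(1-\lambda)U+\lambda V]\le0$.

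Apply the minimax theorem on each finite subset of $\mathcal Z$, and then use compactness of the set of laws on $M(h_0)$. This gives a law $\nu_\lambda(h_0,a)$ on the menu such that

$$\mathbb E_{\nu_\lambda(h_0,a)}\big[(1-\lambda)U+\lambda V\big]\le0\quad\text{for every }z\in\mathcal Z .$$

At an instance $x$, rule $\lambda$ draws from $\nu_\lambda(h(x),y(f(x)))$. Let $U_\lambda$ and $V_\lambda$ be the means of $U$ and $V$ under this rule, with $x\sim\mathcal D$ and $z=z_x$. Then $(1-\lambda)U_\lambda+\lambda V_\lambda\le0$.

Let $G=\{0,1/n,\dots,1\}$. For any $\lambda$, its nearest grid point $\lambda'$ satisfies $(1-\lambda)U_{\lambda'}+\lambda V_{\lambda'}\le K/n$. By minimax again, some mixture of the rules in $G$ has both means at most $K/n$.

Estimate the $2(n+1)$ means on the fresh sample. By Hoeffding's maximal inequality, the largest estimation error has expectation $O(K\sqrt{\ln n/n})$. Choose the mixture that minimizes the larger of its two estimated means. Both of its true means are then at most $K/n$ plus twice the largest estimation error.

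Next, replace each output $(g,b)$ by $(1-\eta)g+\eta e_b$, whose unique highest label is $b$. By uniform continuity, a small enough $\eta>0$ changes every loss by at most $K/n$.

Finally, set $\hat h(x)=d_x$ at the sampled points. At every other point, fix $\hat h(x)$ by an independent draw from the chosen mixture. Given the sample, $F(\hat h)$ and $R(\hat h)$ have means no larger than the corresponding losses of the mixture. Their variances are at most $K^2\sum_{x\text{ unsampled}}\mathcal D(x)^2$. The expectation of this sum is

$$\sum_x\mathcal D(x)^2(1-\mathcal D(x))^n\le\frac1n .$$

Fixing the draws therefore costs $O(K/\sqrt n)$ in expectation. This proves the bound. Taking $h$ and $f$ from (H2) gives attainability. ∎

### D Proof of Theorem 4

Take three equally spaced collinear points, indexed $0,1,2$, with masses $\frac{1-\eta}2,\frac{1-\eta}2,\eta$, where $0<\eta<1/3$. Fix $D\in\Delta^\circ$ with unique highest label 1. Set $d_0=d_1=D$ and $d_2=e_2$. The constant function $D$ gives $F^*\le\eta\max\ell$. The labels are linearly separable, so $R^*=0$.

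For $h\in\mathcal H_{\rm ME}$, the function $\phi(x)=\ln(h(x)_1/h(x)_2)$ is affine. If $R(h)<\eta$, then $h$ is correct at point 2. Hence $\phi(2)\le0$, which means $2\phi(1)\le\phi(0)$.

Since $\ln(D_1/D_2)>0$, this inequality keeps $(h(0),h(1))$ outside a fixed neighborhood of $(D,D)$. Therefore $F(h)\ge c_0$ for some $c_0>0$ independent of $h$ and $\eta$. Every $h\in\mathcal H_{\rm ME}$ thus satisfies

$$\max\{F(h)-\alpha F^*,\ R(h)-\beta R^*\}\ge\min\{c_0-\alpha\eta\max\ell,\ \eta\}.$$

The right side is positive for small $\eta$. ∎

### E Proof of Theorem 5

For $h\in\Delta$ and a label $a$, let $t$ be the unique solution of

$$t-h_a=\sum_{j\ne a}(h_j-t)_+ ,$$

and call the common value $\tau$. Define $\pi^a\in C_a$ by $\pi^a_a=t$ and $\pi^a_j=\min\{h_j,t\}$ for $j\ne a$. This is the pooling step of isotonic regression [Barlow *et al.*, 1972].

We use the menu $\{(\pi^a,a):a\in[m]\}$, which contains $(h,y(h))$. Write $T(g,D)=\frac12\|g-D\|_1$, so that $T(h,\pi^a)=\tau$.

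**Lemma 2.** *If $D\in C_a$, then*

$$T(\pi^a,D)\le T(h,D),\qquad T(\pi^a,D)\le k\big(T(h,D)-\tau\big).$$

*In particular, $T(h,D)\ge\tau$.*

*Proof.* We may assume $\tau>0$. Let $P=\{j:h_j>t\}$, which is nonempty and omits $a$. Put $\gamma=D_a-t$.

Suppose that $\gamma\ge0$. Pooling lowers the absolute error in coordinate $a$ by $\tau$, and moves the other coordinates by $\tau$ in total. This proves the first inequality. With $L=\sum_{j\notin P\cup\{a\}}(D_j-h_j)_+$, we have

$$T(h,D)\ge\tau+\gamma+L,\qquad T(\pi^a,D)=\sum_j(D_j-\pi^a_j)_+\le k\gamma+L .$$

The last bound holds because each term indexed by $P\cup\{a\}$ is at most $\gamma$, and at most $k$ terms are positive. This proves the second inequality.

Suppose that $\gamma<0$. Then $m\ge3$, since for $m=2$ we have $t=1/2\le D_a$. For $j\in P$, we have $D_j\le D_a<t$. Pooling therefore lowers the errors in $P$ by $\tau$ in total, which proves the first inequality. With $L=\sum_{j\ne a}(\pi^a_j-D_j)_+\ge|\gamma|$, we have

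$$T(h,D)\ge\tau+L,\qquad T(\pi^a,D)=|\gamma|+L\le2L\le kL .$$

This proves the second inequality. ∎

Let $\rho=1$ for $\ell^{L_1}$ and $\rho=2$ for $\ell^{\rm rest}$. We show that attainability for all $m$ is equivalent to

$$\frac{(\alpha-1)p}{\rho-p}+\frac{(\beta-1)(1-p)}p\ge1\quad\text{for all }p\in(0,1). \tag{11}$$

For $\rho=1$, minimizing over $p/(1-p)$ turns Eq. (11) into Eq. (5). For $\rho=2$, substituting $\zeta=(2-p)/p$ turns it into

$$\alpha-1\ge\sup_{\zeta>1}\ \frac{\zeta\big(\beta+1-(\beta-1)\zeta\big)}2 .$$

The supremum is infinite for $\beta=1$, equals $(\beta+1)^2/(8(\beta-1))$ for $1<\beta\le3$, and equals 1 for $\beta\ge3$. This is Eq. (6).

**Sufficiency.** Fix $h$ and a finitely supported law of $z$. Let $a$ be a most probable label, with probability $p$, and put $A=\mathbb E\ell(h,z)$.

For $\ell^{L_1}$, Lemma 2 gives $A\ge2p\tau$ and $\mathbb E\ell(\pi^a,z)\le A+2(1-p)\tau$.

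For $\ell^{\rm rest}$, we have $\ell^{\rm rest}\ge T$, because the coordinates of $h-D$ sum to zero. Hence $A\ge p\tau$. Pooling raises this loss by at most $\tau$ when $y=a$, and by at most $2\tau$ otherwise. So $\mathbb E\ell(\pi^a,z)\le A+(2-p)\tau$.

In both cases, $\mathbb E\ell(\pi^a,z)\le\rho A/p$. If $p=1$, output $(\pi^a,a)$; this suffices because Eq. (11) implies $\alpha\ge\rho$. If $p<1$, output $(\pi^a,a)$ with probability $s=\min\{1,(\alpha-1)p/(\rho-p)\}$, and $(h,y(h))$ otherwise.

The expected loss is at most $\alpha A$. The 0/1 loss is at most $1-p+(1-s)p$, which is at most $\beta(1-p)$ by Eq. (11). The menu therefore certifies $(\alpha,\beta)$, and Theorem 3 applies.

**Necessity.** Fix $p\in(0,1)$, a label $a$, and a large $m$. Let $v^j\in\Delta^\circ$ have coordinates

$$v^j_i=\frac1{2m}+\frac{1-\mathbb I(i=j)}{2k}.$$

For each $j\ne a$, let $\mu$ give mass $p/k$ to $(v^j,a)$ and mass $(1-p)/k$ to $(v^a,j)$.

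Write any $g\in\Delta$ as $g_i=\frac1{2m}+\frac{1-\omega_i}{2k}$, where $\sum_i\omega_i=1$, and measure losses in units of $1/(2k)$. If $g\in C_a$, then $\omega_a\le1/m$.

The rest loss of $g$ on $(v^j,a)$ is at least $(1-\omega_j)+\sum_{i\ne a,j}\omega_i$. On $(v^a,j)$, it is at least $(1-\omega_a)+\sum_{i\ne a,j}\omega_i$. Averaged over $j\ne a$, these bounds are

$$1+\Big(1-\frac2k\Big)(1-\omega_a)\qquad\text{and}\qquad\Big(2-\frac1k\Big)(1-\omega_a).$$

For $g\in C_a$ and $k\ge2$, both are at least $2-3/m$. Since $\ell^{L_1}\ge\ell^{\rm rest}$, we get $F_1\ge2-3/m$ for both losses. Predicting $v^a$ gives $0<F_0\le2p/\rho$.

Suppose that $(\alpha,\beta)$ is attainable for infinitely many $m$. Apply Lemma 1 with $p'=(1-p)/k$, and let $m\to\infty$. We obtain an $s$ with

$$s\,\frac{\rho-p}p\le\alpha-1,\qquad(1-s)\frac p{1-p}\le\beta-1 .$$

Solving these for $s$ and $1-s$ and adding gives Eq. (11). ∎

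### F Proof of Theorem 6

Theorem 1 shows that $\beta=1$ requires $\alpha\ge k$. Conversely, use the pooling menu and output $(\pi^a,a)$ for a most probable label $a$. Its probability $p$ is at least $1/m$. Apply Lemma 2 when $y=a$, and the triangle inequality otherwise. This gives

$$\mathbb E\,T(\pi^a,D)\le k\,\mathbb E\,T(h,D)+(1-p-kp)\tau\le k\,\mathbb E\,T(h,D).$$

So the menu certifies $(k,1)$, and Theorem 3 applies.

Now let $m\ge3$ and $1/2<p<1$. Define

$$D^1=u,\qquad D^2=u+\frac{e_1+e_2-2e_3}{4m},\qquad D^3=u+\frac{e_2-e_3}{4m}.$$

Let $\mu$ give mass $p/2$ to each of $(D^1,1)$ and $(D^2,1)$, and mass $1-p$ to $(D^3,2)$.

Each coordinate of $D^3$ lies between those of $D^1$ and $D^2$. Hence $D^3$ minimizes $\|g-D^1\|_1+\|g-D^2\|_1$, and it is the unique minimizer of the expected loss. Since $D^3\notin C_1$, we have $F_1>F_0>0$.

For $\alpha=1$, Lemma 1 forces $s=0$ and then $\beta-1\ge(2p-1)/(1-p)$. This tends to infinity as $p\to1$. ∎

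### G Proof of Theorem 7

Put $\eta=2e\cdot2^{-1/(\alpha-1)}$, which is less than $1/4$. Let $\mu$ give mass $1-\eta$ to $(u,1)$ and mass $\eta$ to $((1-\frac1m)e_2+\frac1mu,\,2)$. Let $\bar D=\mathbb E_\mu D$. Then

$$\mathbb E_\mu\mathrm{KL}(D\|g)=F_0+\mathrm{KL}(\bar D\|g),\qquad F_0=\mathbb E_\mu\mathrm{KL}(D\|\bar D).$$

Here, $F_0$ is a mutual information with a Bernoulli$(\eta)$ variable. Hence $0<F_0\le\eta\ln(e/\eta)$.

As $m\to\infty$, we have $\bar D_1\to0$ and $\bar D_2\to\eta$. Every $g\in C_1$ has $g_2\le g_1$. Conditioning on the labels $\{1,2\}$ in the chain rule for KL gives

$$F_1-F_0\ge(\bar D_1+\bar D_2)\,\mathrm{KL}\Big(\mathrm{Ber}\Big(\frac{\bar D_2}{\bar D_1+\bar D_2}\Big)\,\Big\|\,\mathrm{Ber}\Big(\frac12\Big)\Big)\ \longrightarrow\ \eta\ln2 .$$

In the limit, Lemma 1 gives $s\le(\alpha-1)\log_2(e/\eta)=1-(\alpha-1)$. Therefore,

$$\beta-1\ge(\alpha-1)\frac{1-2\eta}\eta\ge\frac{\alpha-1}{2\eta}=\frac{(\alpha-1)\,2^{1/(\alpha-1)}}{4e}.$$

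Since $4e<11$, the theorem follows. ∎

### H The Error Probability

The proof of Theorem 3 remains valid when the cost $\mathbb I(b\ne y)$ is replaced by $1-D_b$. This cost lies in $[0,1]$ and is minimized by the highest label, which is all that the proof needs. The second condition of Eq. (4) becomes $\mathbb E(1-D_b)\le\beta\min_j\mathbb E(1-D_j)$.

Use the pooling menu, and output $(\pi^a,a)$ for a highest label $a$ of $\bar D=\mathbb ED$. This satisfies the second condition with $\beta=1$. Since $\bar D\in C_a$, Lemma 2 and Jensen's inequality give

$$\tau\le T(h,\bar D)\le\mathbb E\,T(h,D).$$

Hence $\mathbb E\,T(\pi^a,D)\le\mathbb E\,T(h,D)+\tau\le2\,\mathbb E\,T(h,D)$, and the menu certifies $(2,1)$. ∎
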